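# A Short Proof of Lipschitz Stability in Euler-Discretized Coercive Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Euler discretization of a nonlinear optimal control problem with a closed convex control set and smooth data that are Lipschitz continuous in a vector parameter. Under integral coercivity and isolatedness of the reference optimal control, Dontchev, Kolmanovsky, Krastanov, Nicotra and Veliov proved that on all sufficiently fine grids the discrete solution is locally unique, locally optimal and Lipschitz continuous in the parameter, with constants independent of the grid. We give a short, self-contained proof of their theorem. The Euler scheme perturbs the operator of integration by at most the step size, so the grid can be treated as part of the parameter. Coercivity is then needed only for the continuous-time reference problem, where it makes a projected gradient step a contraction in a norm equivalent to that of $L^\infty$. Under the same assumptions, this contraction also gives the first-order error estimate and local linear convergence of the gradient projection method, uniformly over fine grids.

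**Key Words.** optimal control, Euler scheme, uniform Lipschitz stability, contraction mapping, gradient projection.

**MSC 2010:** 49K40, 49M25, 49M05.

## 1 Introduction

Our subject is the following family of optimal control problems, indexed by a parameter $p\in\mathbb R^d$ with reference value $\bar p$:

$$\text{Minimize}\quad \int_0^T\varphi(p,x(t),u(t))\,dt \tag{1}$$

subject to

$$\dot x(t)=g(p,x(t),u(t)),\quad u(t)\in U\quad\text{for a.e. }t\in[0,T],\qquad x(0)=0. \tag{2}$$

The set $U\subset\mathbb R^m$ is closed and convex, controls belong to $L^\infty$, and states are Lipschitz continuous with values in $\mathbb R^n$. We write $\mathbb B_r(\xi)$ for the closed ball of radius $r$ about $\xi$. The three hypotheses below are taken from the paper [3] of Dontchev, Kolmanovsky, Krastanov, Nicotra and Veliov.

– SMOOTHNESS: *for $p\in\mathbb B_1(\bar p)$, both $\varphi(p,\cdot,\cdot)$ and $g(p,\cdot,\cdot)$ have locally Lipschitz second derivatives. The function $g$, and the first and second derivatives of $\varphi$ and $g$ in $(x,u)$, are Lipschitz in $p$, uniformly for bounded $(x,u)$.*

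The wording in [3] asks for Lipschitz dependence on $p$ only for the derivatives. The same property of $g$ itself is used in Section 2 of that paper, and stating it costs no generality, as we show after Theorem 1.1.

Fix a locally optimal pair $(x^*,u^*)$ for $\bar p$ and put $H(p,x,u,q)=\varphi(p,x,u)+q^\top g(p,x,u)$. By the maximum principle, a Lipschitz continuous costate $q^*$ satisfies, for a.e. $t$,

$$\dot q^*(t)=-\nabla_xH(\bar p,x^*(t),u^*(t),q^*(t)),\qquad q^*(T)=0, \tag{3}$$

$$0\in\nabla_uH(\bar p,x^*(t),u^*(t),q^*(t))+N_U(u^*(t)). \tag{4}$$

Here $N_U$ is the normal cone of convex analysis, which is empty outside $U$. Along this solution set

$$A=\nabla_xg,\quad B=\nabla_ug,\quad Q=\nabla_{xx}H,\quad S=\nabla_{xu}H,\quad R=\nabla_{uu}H .$$

– COERCIVITY: *for some $\alpha>0$,*

$$\int_0^T\big(y^\top Qy+2y^\top Sw+w^\top Rw\big)\,dt\ \ge\ \alpha\int_0^T|w|^2\,dt \tag{5}$$

*whenever $w\in L^2$ takes its values in $U-U$ and $\dot y=Ay+Bw$, $y(0)=0$.*

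Test (5) with $w=e\mathbf 1_{[t,t+\varepsilon]}$. The terms containing $y$ contribute $O(\varepsilon^2)$, so at the Lebesgue points of $R$ in $(0,T)$ we have

$$e^\top R(t)e\ge\alpha|e|^2\qquad\text{for all }e\in U-U. \tag{6}$$

Following [3], we work with a representative of $u^*$ for which (4) and (6) hold at every $t\in[0,T]$. One exists because both relations are preserved under limits: at an exceptional time, use a cluster point of the values of $u^*$ at nonexceptional times.

– ISOLATEDNESS: *the graph of $u^*$ has a relatively open neighborhood $\mathcal O\subset[0,T]\times\mathbb R^m$ that contains no other solutions $(t,u)$ of*

$$0\in\nabla_uH(\bar p,x^*(t),u,q^*(t))+N_U(u). \tag{7}$$

This form of coercivity is due to Hager [6]. Dontchev and Hager [2] based their stability and error analysis on it, and later developments are surveyed in [10]. Isolatedness comes from [1], and it was used in [4] to prove that $u^*$ is Lipschitz continuous.

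For a natural number $N$, let $h=T/N$ and $t_i=ih$. The Euler discretization of (1)–(2) is

$$\text{Minimize}\ \ h\sum_{i=0}^{N-1}\varphi(p,x_i,u_i)\quad\text{subject to}\quad x_{i+1}=x_i+hg(p,x_i,u_i),\ \ u_i\in U,\ \ x_0=0. \tag{8}$$

Its optimality system is

$$\begin{cases}
x_{i+1}=x_i+hg(p,x_i,u_i), & 0\le i\le N-1,\quad x_0=0,\\
q_{i-1}=q_i+h\nabla_xH(p,x_i,u_i,q_i), & 1\le i\le N-1,\quad q_{N-1}=0,\\
0\in\nabla_uH(p,x_i,u_i,q_i)+N_U(u_i), & 0\le i\le N-1.
\end{cases} \tag{9}$$

The unknown is $v=(x_1,\dots,x_N;\,u_0,\dots,u_{N-1};\,q_0,\dots,q_{N-1})$, and $\|v\|_\infty$ is the largest Euclidean norm of its entries. Let $\mathcal S^N(p)$ be the solution set of (9). Let $v^{*N}=(x^{*N},u^{*N},q^{*N})$ consist of the values of $(x^*,u^*,q^*)$ at the corresponding grid points.

**Theorem 1.1.** *Let the smoothness, coercivity and isolatedness conditions hold at $(x^*,u^*)$. Then there are a natural number $\bar N$ and positive reals $a$, $b$, $\lambda$ with the following properties for every $N>\bar N$.*

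(i) *The set $\mathcal S^N(\bar p)\cap\mathbb B_a(v^{*N})$ consists of a single point $\bar v^N$, and*

$$\|\bar v^N-v^{*N}\|_\infty\le\lambda h. \tag{10}$$

(ii) *For each $p\in\mathbb B_b(\bar p)$ the set $\mathcal S^N(p)\cap\mathbb B_a(\bar v^N)$ consists of a single point $v^N(p)=(x^N(p),u^N(p),q^N(p))$. The function $v^N$ is Lipschitz continuous on $\mathbb B_b(\bar p)$ with constant $\lambda$.*

(iii) *For each $p\in\mathbb B_b(\bar p)$ the pair $(x^N(p),u^N(p))$ is a strict local minimizer of* (8).

Parts (ii) and (iii) are the main result of [3], Theorem 1.2 there. Part (i) supplies the point $\bar v^N$, whose existence and error estimate are quoted in [3] from [2].

Note that (ii) makes $u_0^N(p)$ and $g(p,0,u^N_0(p))=x_1^N(p)/h$ Lipschitz in $p$. By integrating the derivatives of $g$, we see that $g$ is then Lipschitz in $p$ near $\bar p$, uniformly for bounded $(x,u)$. So the property that we made explicit in the smoothness condition is necessary for the conclusion.

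The proof in [3], the only one known to us, establishes a quantitative version of Robinson's implicit function theorem [13]. It verifies the hypothesis of that theorem on each grid, through $\ell_2$ and then $\ell_\infty$ estimates for a perturbed quadratic program. It also imports four results:

- Lipschitz continuity of $u^*$ [4, Theorem 4.4];
- existence and convergence of discrete solutions [2, Theorem 6];
- a discrete coercivity inequality [2, Lemma 11];
- a second-order sufficiency theorem [2, Appendix 1].

We use none of these results, nor Robinson's theorem, and we solve no quadratic program. The tools are Banach's fixed point theorem, Gronwall's inequality and calculus. In integral form, the continuous and discrete state and costate equations differ only in two integration operators, which are $h$-close in operator norm. We include these operators in the parameter and show that a projected gradient step is a contraction near the reference solution. On a grid this contraction preserves step functions, so its fixed point solves (9). The contraction bound also forces the eigenvalues of the discrete Hessian to be positive, which gives (iii).

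The ingredients have precedents. Gradient projection goes back to Goldstein [5], and its contractivity in Hilbert space for a coercive operator is the argument of Lions and Stampacchia [12]. Discretizing the state and costate while leaving the control undiscretized is Hinze's variational discretization [8], which was combined with an implicit multifunction theorem in [15]. The passage from isolatedness to continuity follows the idea of [1, 4]. What we add is a combination of these ideas in which no stability estimate has to be proved separately for the discrete problem.

Section 2 contains two elementary lemmas, and Section 3 proves Theorem 1.1. Section 4 records a consequence for the gradient projection method. Throughout, $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L^2$ and $L^\infty$ over $[0,T]$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2$.

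## 2 The contraction mapping principle revisited

Let $\Pi$ be a metric space and $X$ a Banach space. Call a Banach-space-valued function $f(\pi,\xi)$ *tame* near $(\bar\pi,\bar\xi)\in\Pi\times X$ if, on an open neighborhood of this point, it is jointly Lipschitz and has a jointly continuous Fréchet derivative $\nabla_\xi f$. Sums, compositions and continuous bilinear products of tame functions are tame.

Suppose that $f$ is tame with values in $X$, that $P:X\to X$ is nonexpansive, and that

$$\bar\xi=Pf(\bar\pi,\bar\xi),\qquad \|\nabla_\xi f(\bar\pi,\bar\xi)\|<\theta<1. \tag{11}$$

Let $\ell$ be a Lipschitz constant of $f$. Choose $r,\delta>0$ so small that $\mathbb B_\delta(\bar\pi)\times\mathbb B_r(\bar\xi)$ lies in the neighborhood above and $\|\nabla_\xi f\|\le\theta$ there. Then decrease $\delta$ until $\ell\delta\le(1-\theta)r$. For $\pi\in\mathbb B_\delta(\bar\pi)$, the map $Pf(\pi,\cdot)$ is a $\theta$-contraction on $\mathbb B_r(\bar\xi)$. It sends this ball into itself, since

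$$\|Pf(\pi,\xi)-\bar\xi\|\le\theta r+\ell\delta\le r .$$

Its fixed point $\xi(\pi)$ satisfies $\|\xi(\pi)-\xi(\pi')\|\le\theta\|\xi(\pi)-\xi(\pi')\|+\ell\,d(\pi,\pi')$. This proves the following standard lemma.

**Lemma 2.1.** *Let $f$ be tame, let $P$ be nonexpansive, and assume* (11). *There are $r,\delta>0$ such that, for each $\pi\in\mathbb B_\delta(\bar\pi)$, we have $\|\nabla_\xi f(\pi,\cdot)\|\le\theta$ on $\mathbb B_r(\bar\xi)$, and $Pf(\pi,\cdot)$ is a $\theta$-contraction of this ball into itself. Its unique fixed point $\xi(\pi)$ is Lipschitz in $\pi$, and $\xi(\bar\pi)=\bar\xi$.*

The case $P=I$ gives the classical implicit function theorem in the form we need. Let $G(\pi,u,z)$ be tame, with $\xi=(u,z)$, near a zero $(\bar\pi,\bar u,\bar z)$ at which $\Lambda=\nabla_zG$ is invertible. Apply the lemma to $z-\Lambda^{-1}G$, with parameter $(\pi,u)$. It yields a Lipschitz solution $z(\pi,u)$ of $G=0$ with $z(\bar\pi,\bar u)=\bar z$. For fixed $\pi$, increments of this solution satisfy $\nabla_uG\,\Delta u+\nabla_zG\,\Delta z=o(\|\Delta u\|)$. Since $\nabla_zG$ stays invertible nearby,

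$$z(\pi,u)\ \text{is tame},\qquad \nabla_uz=-(\nabla_zG)^{-1}\nabla_uG . \tag{12}$$

Next we construct the norm in which Lemma 2.1 will be applied to the control. Let $D=R+K$ act on $L^\infty$, where $R$ is multiplication by a bounded measurable matrix function and $K$ is linear. Assume that, with constants $\alpha,\kappa>0$,

$$\langle Dw,w\rangle\ge\alpha\|w\|_2^2,\qquad e^\top R(t)e\ge\alpha|e|^2,\qquad \|Kw\|_\infty\le\kappa\|w\|_2 \tag{13}$$

for all $w\in L^\infty$, all $e\in\mathbb R^m$ and a.e. $t$. Put

$$\beta=\alpha+\|R\|_\infty+\kappa\sqrt T,\qquad \tau=\alpha/\beta^2,\qquad \sigma=\sqrt{1-\alpha^2/\beta^2}<1 .$$

Since $\|Dw\|_2\le\beta\|w\|_2$, expanding the square gives

$$\|w-\tau Dw\|_2^2\le(1-2\tau\alpha+\tau^2\beta^2)\|w\|_2^2=\sigma^2\|w\|_2^2 .$$

The same computation in $\mathbb R^m$ gives $|I-\tau R(t)|\le\sigma$, and therefore

$$\|w-\tau Dw\|_\infty\le\sigma\|w\|_\infty+\tau\kappa\|w\|_2. \tag{14}$$

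Define

$$\|w\|_M=\|w\|_\infty+M\|w\|_2,\qquad M=\frac{2\tau\kappa}{1-\sigma}. \tag{15}$$

Adding $M$ times the $L^2$ bound to (14), we get

$$\|w-\tau Dw\|_M\le\sigma\|w\|_M+\tau\kappa\|w\|_2\le\frac{1+\sigma}{2}\,\|w\|_M .$$

Also $\|w\|_\infty\le\|w\|_M\le(1+M\sqrt T)\|w\|_\infty$. Finally, the Euclidean projection $P_U$ onto $U$, applied pointwise in $t$, is nonexpansive for each of the two terms of (15). We have obtained:

**Lemma 2.2.** *Under* (13), *the norm $\|\cdot\|_M$ is equivalent to $\|\cdot\|_\infty$. In this norm $P_U$ is nonexpansive and $I-\tau D$ has operator norm less than $1$.*

Inequality (14) takes the place of the passage from $L^2$ to $L^\infty$ estimates in [2, 3]. Inequalities of this type, and the device of tuning a weight in the norm to obtain a contraction, are familiar in ergodic theory [9, 7]. Here the benefit is that $L^2$ enters only through one linear operator. Everything nonlinear is handled by continuity in $L^\infty$.

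## 3 Proof of Theorem 1.1

We may assume that $U$ has nonempty interior. Indeed, passing to orthonormal coordinates on the affine hull of $U$ preserves the problems and the hypotheses. It also preserves the inclusions in (4), (7) and (9), which test $\nabla_uH$ only against differences of points of $U$. Now $U-U$ contains a ball about the origin. By homogeneity, (5) holds for all $w\in L^\infty$ and (6) holds for all $e\in\mathbb R^m$.

We shall use the fact that, for any $\varepsilon>0$,

$$0\in e+N_U(u)\iff u=P_U(u-\varepsilon e). \tag{16}$$

**Step 1: continuity of $u^*$.** Fix $s\in[0,T]$. By (6), $|I-\varepsilon R(s)|<1$ for some $\varepsilon>0$. Apply Lemma 2.1 at $(s,u^*(s))$ with $\Pi=[0,T]$, $P=P_U$ and

$$f(t,u)=u-\varepsilon\nabla_uH(\bar p,x^*(t),u,q^*(t)).$$

By (16), it gives a continuous curve of solutions of (7) through $(s,u^*(s))$. For $t$ near $s$ this curve lies in $\mathcal O$, so it coincides with $u^*$. Thus $u^*$ is continuous on $[0,T]$. Isolatedness will not be used again.

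**Step 2: the grid as a parameter.** On $L^\infty([0,T],\mathbb R^n)$ define

$$(\bar V\psi)(t)=\int_0^t\psi,\qquad(\bar W\psi)(t)=\int_t^T\psi,$$

and, for $t\in[t_i,t_{i+1})$,

$$(V_N\psi)(t)=\int_0^{t_i}\psi,\qquad(W_N\psi)(t)=\int_{t_{i+1}}^T\psi .$$

Then $\|V_N-\bar V\|\le h$ and $\|W_N-\bar W\|\le h$. Let $\Pi$ be the set of triples $\pi=(p,V,W)$, where $p\in\mathbb B_1(\bar p)$ and $V,W$ are bounded linear operators on this space. The metric on $\Pi$ is the maximum of the three distances. For $\bar\pi=(\bar p,\bar V,\bar W)$ and $\pi_N(p)=(p,V_N,W_N)$ we have

$$d(\pi_N(p),\bar\pi)\le\max\{|p-\bar p|,h\},\qquad d(\pi_N(p),\pi_N(p'))=|p-p'|. \tag{17}$$

For $\pi\in\Pi$ and $u\in L^\infty$, consider the following equations for $z=(x,q)\in L^\infty\times L^\infty$:

$$x-Vg(p,x,u)=0,\qquad q-W\nabla_xH(p,x,u,q)=0. \tag{18}$$

By (2) and (3), they hold at the reference point $(\bar\pi,u^*,x^*,q^*)$.

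On bounded sets, the functions $g$, $\nabla_xH$ and $\nabla_uH$ are Lipschitz, and their derivatives in $(x,u,q)$ are uniformly continuous in all variables. Hence their superposition operators on $L^\infty$ are tame, and so is the left side of (18). Its derivative in $z$ at the reference point is

$$(y,\eta)\mapsto\big(y-\bar VAy,\ \ \eta-\bar WA^\top\eta-\bar WQy\big).$$

This triangular operator is invertible by Neumann series, because the $k$th powers of $\bar VA$ and $\bar WA^\top$ have norm at most $(T\|A\|_\infty)^k/k!$. By (12), equations (18) have a tame solution $(x(\pi,u),q(\pi,u))$ near $(\bar\pi,u^*)$, equal to $(x^*,q^*)$ at that point. Consequently

$$F(\pi,u)=\nabla_uH\big(p,x(\pi,u),u,q(\pi,u)\big)$$

is tame near $(\bar\pi,u^*)$.

**Step 3: the contraction.** Let $D=\nabla_uF(\bar\pi,u^*)$. Differentiating (18), we find $Dw=Rw+Kw$, where $Kw=S^\top y+B^\top\eta$ and

$$\dot y=Ay+Bw,\quad y(0)=0,\qquad -\dot\eta=A^\top\eta+Qy+Sw,\quad\eta(T)=0 .$$

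Gronwall's inequality bounds first $\|y\|_\infty$ and then $\|\eta\|_\infty$ by a multiple of $\int_0^T|w|\,dt\le\sqrt T\|w\|_2$. Hence $\|Kw\|_\infty\le\kappa\|w\|_2$ for some $\kappa>0$. The function $\eta^\top y$ vanishes at $0$ and $T$, and its derivative is $\eta^\top Bw-y^\top Qy-y^\top Sw$. Therefore, by (5),

$$\langle Dw,w\rangle=\int_0^T\big(y^\top Qy+2y^\top Sw+w^\top Rw\big)\,dt\ge\alpha\|w\|_2^2 .$$

Together with (6), this verifies (13).

By Lemma 2.2, (4) and (16), Lemma 2.1 applies at $(\bar\pi,u^*)$ in $X=(L^\infty,\|\cdot\|_M)$, with $P=P_U$ and $f(\pi,u)=u-\tau F(\pi,u)$. We obtain $\theta<1$ and $r,\delta>0$ such that, for each $\pi\in\mathbb B_\delta(\bar\pi)$, the map

$$\Phi_\pi(u)=P_U\big(u-\tau F(\pi,u)\big)$$

is a $\theta$-contraction of $\mathcal B=\{u:\|u-u^*\|_M\le r\}$ into itself, and

$$\|w-\tau\nabla_uF(\pi,u)w\|_M\le\theta\|w\|_M\qquad\text{for }u\in\mathcal B,\ w\in L^\infty. \tag{19}$$

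Let $u_\pi$ be its fixed point, and put

$$x_\pi=x(\pi,u_\pi),\qquad q_\pi=q(\pi,u_\pi),\qquad \zeta_\pi=\int_0^Tg(p,x_\pi,u_\pi)\,dt .$$

The functions $u_\pi,x_\pi,q_\pi$, measured in $\|\cdot\|_\infty$, and the vector $\zeta_\pi$ are Lipschitz in $\pi\in\mathbb B_\delta(\bar\pi)$. Let $\lambda>0$ be a common Lipschitz constant. At $\bar\pi$ they equal $u^*$, $x^*$, $q^*$ and $x^*(T)$. No grid has entered the choice of any of these constants.

**Step 4: proof of (i) and (ii).** Set

$$a=\frac{r}{3(1+M\sqrt T)},\qquad b=\min\{1,\delta,a/\lambda\},$$

so that $\|u-u^*\|_\infty\le3a$ implies $u\in\mathcal B$. Identify discrete controls with the elements of the closed subspace $X_N\subset L^\infty$ of functions that are constant on each $[t_i,t_{i+1})$. By Step 1, there is $\bar N$ such that

$$h\le b\quad\text{and}\quad\|u^{*N}-u^*\|_\infty\le a\qquad\text{for }N>\bar N .$$

Fix $N>\bar N$ and $p\in\mathbb B_b(\bar p)$, and let $\pi=\pi_N(p)$. By (17), $\pi\in\mathbb B_\delta(\bar\pi)$.

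Let $u\in X_N\cap\mathcal B$. The functions $x(\pi,u)$ and $q(\pi,u)$ lie in the ranges of $V_N$ and $W_N$, so they are step functions. In terms of their values, (18) reads

$$x_i=h\sum_{k=0}^{i-1}g(p,x_k,u_k),\qquad q_i=h\sum_{k=i+1}^{N-1}\nabla_xH(p,x_k,u_k,q_k),\qquad 0\le i\le N-1 .$$

Together with $x_N=\int_0^Tg(p,x,u)\,dt$, these values form the unique solution of the two recursions in (9) for the control $u$. Thus $F(\pi,u)$ is the step function with values $\nabla_uH(p,x_i,u_i,q_i)$. It follows that $\Phi_\pi$ maps $X_N\cap\mathcal B$ into itself. By (16), its fixed points in this set correspond exactly to the solutions of (9) whose control lies in $\mathcal B$.

The closed invariant set $X_N\cap\mathcal B$ is nonempty, since it contains $u^{*N}$. It therefore contains the fixed point $u_\pi$, which is the limit of the iterates of $u^{*N}$. Hence (9) has exactly one solution with control in $\mathcal B$. Call it $v^N(p)$. Its entries are the values of $x_\pi,u_\pi,q_\pi$ and the final state $\zeta_\pi$. By (17) and the choice of $\lambda$, for $p,p'\in\mathbb B_b(\bar p)$,

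$$\|v^N(p)-v^N(p')\|_\infty\le\lambda|p-p'|,\qquad \|v^N(p)-v^{*N}\|_\infty\le\lambda\max\{|p-\bar p|,h\}\le a. \tag{20}$$

In the second estimate, the bound holding a.e. on $[t_i,t_{i+1})$ extends to $t_i$ because $x^*,u^*,q^*$ are continuous.

Put $\bar v^N=v^N(\bar p)$. Then (20) gives (10), $\bar v^N\in\mathbb B_a(v^{*N})$ and $v^N(p)\in\mathbb B_a(\bar v^N)$. Every point of either ball has its control within $3a$ of $u^*$, hence in $\mathcal B$. So these balls contain no other solutions for $\bar p$ and $p$, respectively. This proves (i) and (ii).

**Step 5: proof of (iii).** Keep $N$, $p$ and $\pi$ as above. For $u\in X_N\cong\mathbb R^{mN}$, let $j(u)$ be the cost in (8), with the state computed from its recursion. Then $j$ is twice continuously differentiable, and for any $q_0,\dots,q_{N-1}$,

$$j(u)=\sum_{i=0}^{N-1}\Big[hH(p,x_i,u_i,q_i)-q_i^\top(x_{i+1}-x_i)\Big].$$

The costate recursion in (9) says precisely that the partial derivatives of this sum in $x_1,\dots,x_N$ vanish. Hence $\nabla j(u)=hF(\pi,u)$ on $X_N\cap\mathcal B$.

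The point $u_\pi$ is interior to $\mathcal B$, since $\|u_\pi-u^*\|_\infty\le\lambda b\le a$. The symmetric matrix $h^{-1}\nabla^2j(u_\pi)$ is therefore the restriction of $\nabla_uF(\pi,u_\pi)$ to $X_N$. Let $\mu$ be one of its eigenvalues, and insert a corresponding eigenvector in (19). We get $|1-\tau\mu|\le\theta$, so

$$\mu\ge(1-\theta)/\tau>0 .$$

The inclusion in (9) gives $\nabla j(u_\pi)^\top(u-u_\pi)\ge0$ for every feasible discrete control $u$. By Taylor's formula, $j(u)>j(u_\pi)$ for all feasible $u\ne u_\pi$ close to $u_\pi$. This proves (iii) and completes the proof of Theorem 1.1. ∎

The argument also recovers the dependence of the constants on the data noted in [3]. Consider $p\in\mathbb B_1(\bar p)$ and $(x,u,q)$ in a ball containing the unit neighborhood of the reference trajectory. On this set, let $L$ bound the first and second derivatives of $H$ in $(x,u,q)$, their Lipschitz constants in $p$, and the Lipschitz constant of $\nabla^2H(\bar p,\cdot)$. The norm of the inverse in Step 2 and the constant $\kappa$ are bounded in terms of $T$ and $L$. Each derivative in Steps 2 and 3 differs from its reference value by at most $C(T,L)$ times the distance to the reference point. Hence $\tau,M,\theta,r,\delta$, and with them $a,b,\lambda$, can be chosen in terms of $T$, $L$ and $\alpha$ alone.

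## 4 An application to the gradient projection method

On $X_N$, iterating $\Phi_{\pi_N(p)}$ is the gradient projection method for (8) with a fixed step. Given $u^k$, one computes $x^k$ and $q^k$ from the two recursions in (9) and sets

$$u_i^{k+1}=P_U\big(u_i^k-\tau\nabla_uH(p,x_i^k,u_i^k,q_i^k)\big),\qquad 0\le i\le N-1. \tag{21}$$

The reduction at the start of Section 3 does not affect (21), because $P_U$ ignores components orthogonal to the affine hull of $U$. A starting control within $a$ of $u^{*N}$ belongs to $X_N\cap\mathcal B$. Steps 3 and 4 and the equivalence of the norms therefore give the following result.

**Theorem 4.1.** *Assume smoothness, coercivity and isolatedness, and let $\bar N,a,b,\tau,M$ and $\theta<1$ be the constants of Section 3. Let $N>\bar N$ and $p\in\mathbb B_b(\bar p)$, and let $u^0$ be a feasible discrete control with $\|u^0-u^{*N}\|_\infty\le a$. Then the iterates* (21) *satisfy*

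$$\|u^k-u^N(p)\|_\infty\le(1+M\sqrt T)\,\theta^k\,\|u^0-u^N(p)\|_\infty,\qquad k=0,1,\dots$$

For earlier work on mesh independence and local convergence of gradient projection in optimal control, under other hypotheses, see Kelley and Sachs [11] and Tian and Dunn [14].
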